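\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Limits of Private Regret Minimization in Episodic Markov Decision Processes When Users Bring Their Own Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
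\maketitle

\begin{abstract}
We ask how far the privacy terms in the regret bounds of Chowdhury and Zhou for tabular episodic Markov decision processes (MDPs) can be reduced. These terms are $S^2AH^3/\epsilon$ under joint differential privacy (JDP) and $S^2A\sqrt{H^5T}/\epsilon$ under local differential privacy (LDP). We first observe that their framework attains them in a harder problem, where users share the dynamics but each competes with the optimal policy for her own private cost function. We then prove lower bounds for this problem. If users can react to what the agent publishes, every differentially private release, of counts or of anything else, leads to regret $\Omega(S^2AH^2/\epsilon)$. If users are i.i.d., every JDP agent has regret $\Omega(S^{3/2}AH^2/\epsilon)$ and every LDP agent has regret $\Omega(S^{3/2}A\sqrt{H^3T}/\epsilon)$, once $T$ is large enough. Finally, a new algorithm matches the last two bounds up to logarithms and powers of $H$. Thus, for i.i.d.\ users, the dependence on $S$ can be improved by exactly $\sqrt S$, and the dependence on $A$ not at all.
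\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often proposed for services that treat many people in turn, such as medical decision support and recommendation. These people may face the same dynamics without wanting the same thing. Two patients can respond to a treatment alike and still weigh its side effects differently. Both the responses and the weights are sensitive.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
Users & Bound & $\epsilon$-JDP & $\epsilon$-LDP\\ \hline
Adaptive & Upper (Proposition~\ref{prop:ucb}) & $S^2AH^3/\epsilon$ & $S^2A\sqrt{H^5T}/\epsilon$\\
 & Lower (Theorem~\ref{thm:ad}) & $S^2AH^2/\epsilon$ (billboard) & as in the next row\\ \hline
Stochastic & Lower (Theorems~\ref{thm:jdp}, \ref{thm:ldp}) & $S^{3/2}AH^2/\epsilon$ & $S^{3/2}A\sqrt{H^3T}/\epsilon$\\
 & Upper (Theorem~\ref{thm:up}) & $S^{3/2}AH^{11}/\epsilon$ & $S^{3/2}AH^8\sqrt T/\epsilon$\\ \hline
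\end{tabular}
\caption{Privacy terms of the regret with personal costs, for large $T=KH$ and without logarithmic factors. There are $S$ states, $A$ actions and $K$ episodes of length $H$. The first row equals the privacy terms that \citet{cz} obtained for a shared cost.}
\label{tab}
\end{table}

Two notions of privacy are standard in RL. Under JDP \citep{kearns,vietri}, a trusted agent must hide each user from all the others. Under LDP \citep{djw,garcelon}, users randomize their data before the agent sees it. \citet{cz} handle both by placing a \emph{Privatizer}, which releases noisy counts, between the users and the learner. Their privacy terms contain the factor $S^2A$, the number of transition counters at one step. This factor remains in the refinement of \citet{qw}, and $S^2$ remains in the LDP bound of \citet{richard}. The lower bounds we know of are at most linear in $S$, and under LDP they grow only as $\sqrt A$ \citep{richard,yang,luu}.

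The framework of Chowdhury and Zhou does more than their theorems state. It publishes a model of the dynamics, and the $\ell_1$ confidence sets behind their policy optimization algorithm are valid for all value functions at once. Each user can therefore plan for her own cost on her own device, with the same regret bound. This raises two questions. Is $S^2A$ the price of that guarantee, or only of the method? And does the answer depend on whether users can react to the published model?

\textbf{Contributions.} Our answers are collected in Table~\ref{tab}.
\begin{itemize}
\item Against adaptive users, the JDP privacy term is optimal in $S$, $A$ and $\epsilon$ among all agents that serve users from a differentially private public record. At most a factor $H$ can be saved.
\item For i.i.d.\ users, we prove lower bounds with the factor $S^{3/2}A$ for all JDP agents and for all sequentially interactive LDP agents.
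\item We attain $S^{3/2}A$ with one algorithm for both notions of privacy. For every fixed $H\ge3$ and large enough $T$, this determines the minimax regret up to logarithms.
\end{itemize}
The lower bounds use personal costs. They show that any further improvement must exploit the fact that users share a cost, and they do not rule out such an improvement. We do not determine the powers of $H$.

\textbf{Related work.} Without privacy, \citet{wu} study regret against each user's own preferences. Reward-free and task-agnostic exploration \citep{jin,zms} show a related gap between serving all costs and serving a fixed list of costs. \citet{he} studies private policy optimization in linear MDPs with adversarial rewards.

Theorem~\ref{thm:ad} is a packing bound \citep{ht}. It carries over to MDPs the finding of \citet{lwy} that pure privacy makes point functions hard to learn against an adaptive adversary. Their adversary is built from online learning, and ours from posterior sampling. Theorem~\ref{thm:jdp} is a reconstruction argument \citep{dn} with Hadamard queries \citep{dy}. Like \citet{hsu} and \citet{luu}, we read information from the actions of users whose data we do not change. Our hard MDPs use the waiting device of \citet{dom} and the hidden contexts of \citet{richard}. The closest construction is that of \citet{yang}, in which different arrival times probe different components of one transition law. Our algorithm combines action elimination \citep{lyk,xu}, batched exploration \citep{zjzj,bai}, one-step reports \citep{richard}, and multiplicative price updates in the style of parallel linear programming \citep{ln}.

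\section{Problem formulation}

\subsection{Learning model and regret with personal costs}

The MDP has $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state $s_1$ and unknown step-dependent transitions. We call $r=(h,s,a)$ a \emph{row}, write $P_r$ for the law of its next state, and put $P_rf=\sum_{s'}P_r(s')f(s')$. A \emph{cost function} $c$ maps rows to $[0,1]$. It determines the usual values $V_h^\pi$, $V_h^*$ and $Q^*(r)$, which we minimize.

Episode $k\in[K]$ belongs to a user with \emph{record} $(c^k,\rho^k)$. She knows her cost function $c^k$. The table $\rho^k$ lists her next state for every row. Its entries have laws $P_r$ and are independent across steps, of $c^k$, and of the past. Only one entry per step is ever read, so the coupling of entries within a step is immaterial. With $T=KH$, the regret is
\[
\cR(T)=\E\sum_{k=1}^K\Big(\sum_{h=1}^Hc^k(h,s_h^k,a_h^k)-V_1^*(s_1;c^k)\Big).
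\]
Users are \emph{stochastic} if the $c^k$ are i.i.d.\ from a population $\mathcal D$. They are \emph{adaptive} if the law of $c^k$ may depend on $P$ and on the messages that the agent has published before episode $k$.

\subsection{Differential privacy with personal costs}

Throughout, $0<\epsilon\le1$. Two laws are \emph{$\epsilon$-close} if the probabilities they give to any event differ by a factor of at most $e^\epsilon$.

\begin{definition}[JDP]
The agent is told $c^k$ and chooses the actions of user $k$ as her states are revealed. It is $\epsilon$-JDP if replacing the record of any one user leaves the joint law of all other users' actions $\epsilon$-close.
\end{definition}

\begin{definition}[Billboard]
The agent publishes a message $m_k$ before episode $k$. User $k$ follows a policy determined by $m_{1:k}$ and $c^k$, using her own coins, and then hands her cost function and trajectory to the agent. The agent is an $\epsilon$-billboard if, for every value of the users' coins, replacing one record leaves the law of $m_{1:K}$ $\epsilon$-close.
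\end{definition}

Billboard agents are JDP \citep{hsu}. The class contains every differentially private Privatizer, whatever it releases, followed by any planner.

\begin{definition}[LDP]
Messages are used as above, but the agent receives only a report from each user. The report is drawn from a channel whose input is her cost function and trajectory. The channel may depend on earlier reports and on the agent's coins. The agent is $\epsilon$-LDP if the output laws of every channel on any two inputs are $\epsilon$-close.
\end{definition}

All lower bounds assume that
\begin{equation}\label{eq:size}
H\ge3\quad\text{and}\quad S\ge C_0\log(AH)
\end{equation}
for a large absolute constant $C_0$. We write $c_0$ for positive absolute constants and $[x]_{[a,b]}$ for $x$ clipped to $[a,b]$. The notation $\wt O$ hides logarithms of $S$, $A$ and $T$. Full proofs are in the appendix.

\section{Private UCB Revisited}\label{sec:ad}

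Let $N^k(r)$ and $N^k(r,s')$ count visits and transitions before episode $k$. Suppose a Privatizer publishes $\wt N^k(r)$ and $\wt N^k(r,s')$, and that with probability $1-\delta$ all of these are within $E$ of the true counts. Put
\[
\wt n_r=\max\{1,\wt N^k(r)+E\},\qquad \wt P_r=\frac{\wt N^k(r,\cdot)}{\wt n_r},\qquad
\beta_r=\sqrt{\frac{4S\ln(6SAT/\delta)}{\wt n_r}}+\frac{(S+2)E}{\wt n_r}.
\]
Lemma 3.1 of \citet{cz} states that, with probability $1-2\delta$, we have $\|\wt P_r-P_r\|_1\le\beta_r$ for all $r$ and $k$. It holds whatever rule selects the actions. Let user $k$ act greedily with respect to
\[
\wt Q(r)=\big[c^k(r)+\wt P_r\wt V_{h+1}-H\beta_r\big]_{[0,H]},\qquad \wt V_h(s)=\min_a\wt Q(h,s,a),\qquad \wt V_{H+1}=0.
\]

\begin{proposition}[Regret with personal costs]\label{prop:ucb}
With $\delta=1/T$, this agent has regret $\wt O(\sqrt{S^2AH^3T}+S^2AH^2E)$ against adaptive users.
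\end{proposition}

Up to constants in the noise scale, the central Privatizer of \citet{cz} is an $\epsilon$-billboard with $E=\wt O(H/\epsilon)$, and their local Privatizer is $\epsilon$-LDP with $E=\wt O(H\sqrt K/\epsilon)$. A personal cost affects these mechanisms only through its owner's trajectory, so it is protected as well. This gives the first row of Table~\ref{tab}.

\textbf{Hard instances.} All our lower bounds use the following family. Let $d$ be the largest power of two with $5d\le S$, and let $B=\lfloor H/3\rfloor$. There are $d$ \emph{gates}, one of which is $s_1$, and $4d$ absorbing \emph{outcomes} $(i,y)\in[2d]\times\{\pm1\}$. Any other states are unreachable. An episode starts with $\ell\le H/3$ entry steps of one of two kinds.
\begin{itemize}
\item \emph{Steered entry:} $\ell=\log_2d$, and the action at step $h\le\ell$ sets bit $h$ of the gate.
\item \emph{Random entry:} $\ell=1$, and the user moves to a uniform gate. We couple her table so that this gate does not depend on her action.
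\end{itemize}
During the next $B$ steps, action $0$ keeps the user at her gate and every other action is an \emph{exit}. After these steps, gates are absorbing. The number of exit rows is
\[
R=dB(A-1)\in[SAH/100,\;SAH].
\]
Given a probability vector $\nu$ on $[2d]$ and vectors $w_r\in[-1,1]^{2d}$, exit $r$ has the law
\[
P_r(i,y)=\tfrac12\nu_i(1+yw_{r,i}).
\]

A cost function is specified by $v\in[-1,1]^{2d}$ and $t\in[0,1]$. It is zero before the last $B$ steps. In each of those steps it charges $(1-yv_i)/2$ at outcome $(i,y)$ and $(1-t)/2$ at a gate. Say that exit $r$ has \emph{score} $\sum_i\nu_iw_{r,i}v_i$ and that never exiting has score $t$. The expected total cost of a choice is $\frac B2(1-\text{score})$. So the regret of an episode is $B/2$ times the expected \emph{loss} in score against the best available choice.

Let $\cW\subset\{\pm1\}^d$ be a maximal set whose distinct elements have inner products at most $d/2$. By Hoeffding's inequality each element excludes at most a fraction $e^{-d/8}$ of the cube, so $|\cW|\ge e^{d/8}$. Condition~\eqref{eq:size} gives $R\le e^{d/16}$ and makes $d$ larger than any given constant.

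\begin{theorem}[Lower bound for adaptive users]\label{thm:ad}
Assume \eqref{eq:size} and $H\ge3\log_2S$. For every $\epsilon$-billboard agent there are an MDP and adaptive users such that
\[
\cR(T)\ge c_0\min\{T,\;S^2AH^2/\epsilon\}.
\]
\end{theorem}

\begin{remark}[Cost of privacy]
For $S^2AH/\epsilon\le K\le S^2AH^2/\epsilon^2$, the minimax regret of billboard agents against adaptive users lies between $c_0S^2AH^2/\epsilon$ and $\wt O(S^2AH^3/\epsilon)$.
\end{remark}

\textit{Proof sketch.} Each exit hides a codeword of $\cW$. A user's cost points either at the codeword of an exit, which she should then take, or at a decoy, in which case she should stay. Decoys are drawn from the posterior given the messages. They can be told from true codewords only after the messages identify the codewords. This takes $\Omega(Rd)$ nats, and each user supplies at most $\epsilon$.

\section{Lower bounds for stochastic users}\label{sec:iid}

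Stochastic users cannot aim at the errors of the published model. They still force a cost that is superlinear in $S$. Both theorems below hold even if the agent knows $\mathcal D$.

\subsection{Regret under JDP}

\begin{theorem}\label{thm:jdp}
Assume \eqref{eq:size}. For every $\epsilon$-JDP agent there are an MDP and stochastic users such that
\[
\cR(T)\ge c_0\min\Big\{T,\;\sqrt{SAH^2T}+\min\big\{\sqrt{SAH^2T/\epsilon},\;S^{3/2}AH^2/\epsilon\big\}\Big\}.
\]
\end{theorem}

\textit{Proof sketch.} Each exit hides $d$ signs, and each user needs one Hadamard coefficient of the signs of one exit. The stake is of order $H/\sqrt d$ per episode. If the agent serves users well, the actions of $Rd$ of them reveal $\Omega(Rd)$ nats about the signs. The transitions of these users account for only a small part of this, and every other user contributes at most $\epsilon$.

\subsection{Regret under LDP}

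\begin{theorem}\label{thm:ldp}
Assume \eqref{eq:size} and $K\ge(SAH)^4/\epsilon^2$. For every $\epsilon$-LDP agent there are an MDP and stochastic users such that
\[
\cR(T)\ge c_0\,S^{3/2}A\sqrt{H^3T}/\epsilon .
\]
\end{theorem}

\begin{remark}[Dependence on $A$]
\citet{richard} obtains $\sqrt A$ for a shared cost by sending a deterministic policy, so that the agent knows which action is played in each state. With personal costs the action is itself private. Theorem~\ref{thm:ldp} shows that the linear dependence in \citet{cz} then cannot be avoided.
\end{remark}

\section{Private Soft Elimination}\label{sec:up}

Independent noise on the $S$ counters of a row perturbs $\sum_{s'}N(r,s')f(s')$ by about $\sqrt S$ times the noise level when $f$ is fixed. This suggests replacing $S$ by $\sqrt S$ in the last term of $\beta_r$. However, the value function depends on the noise through earlier actions. Moreover $\wt P_r$ has negative entries, so monotonicity does not reduce the question to the fixed function $V^*$. We instead use fresh data whenever the planner changes. This is affordable only if the planner changes rarely, so each planner must explore all rows in parallel.

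\textbf{Parameters.} Let $p=\lceil H\ln A\rceil+1$, $\theta=1/(4pH)$, $L=4/\theta$ and $J=L\lceil\log_2(2K)\rceil$. Let $n_j=2^{\lfloor(j-1)/L\rfloor}$ and $\iota=\ln(16JSAHK)$. Put $\Lambda=15H$, $\Lambda_{H+1}=0$ and $\Lambda_h=2+e^{2/H}\Lambda_{h+1}$.

\textbf{Histograms.} In a histogram $\wt N$ of size $n$ for step $h$, each of $n$ users contributes the indicator vector of $(s_h,a_h,s_{h+1})$. Independent Laplace noise of scale $2/\epsilon$ is added to every coordinate. In the central version the agent adds it once, and we set $b_n=1/\epsilon$. In the local version every user adds it, and we set $b_n=\sqrt n/\epsilon$. For $r=(h,s,a)$ define
\[
Y_r(f)=\frac1n\sum_{s'}\wt N(s,a,s')f(s'),\qquad \Delta_n(\mu)=7\iota\Big(\sqrt{\frac\mu n}+\frac{\sqrt S\,b_n}n\Big).
\]

\textbf{The algorithm.} Each row is \emph{closed} or \emph{open} and has a public \emph{price} $\lambda_r$. Initially all rows are closed, with $\lambda_r=\Lambda_h$. An open row also has a \emph{source round}. For every cost function there are active sets $\cA_h^j(s)$, which contain all actions when $j=1$. A user recomputes her sets from the published histograms. Rounds $j=1,\dots,J$ proceed as follows until the users run out.
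\begin{enumerate}
\item \emph{Estimate.} For an open row $r=(h,s,a)$, take the step-$h$ histogram with label $j$ from the source round of $r$. Set $\wh P_rf=Y_r(f)/Y_r(1)$, or $0$ if $Y_r(1)\le0$.
\item \emph{Plan.} A user with cost $c$ starts from $\wh V_{H+1}=\wh U_{H+1}=0$ and works backward. For closed rows, $\wh Q(r)=0$ and $\wh X(r)=\Lambda_h$. For open rows,
\[
\wh Q(r)=\big[c(r)+\wh P_r\wh V_{h+1}\big]_{[0,H-h+1]},\qquad \wh X(r)=\big[\lambda_r+\wh P_r\wh U_{h+1}\big]_{[\lambda_r,\Lambda_h]}.
\]
With $a$ ranging over $\cA_h^j(s)$, she sets
\[
\wh V_h(s)=\min_a\wh Q(h,s,a),\qquad \wh U_h(s)=\Big(\sum_a\wh X(h,s,a)^p\Big)^{1/p},\qquad \pi_h(a|s)\propto\wh X(h,s,a)^{p-1}.
\]
Her next active set is $\cA_h^{j+1}(s)=\{a\in\cA_h^j(s):\wh Q(h,s,a)\le\wh V_h(s)+4\wh U_h(s)\}$.
\item \emph{Collect.} For every step $h$ and every label in $\{0,\dots,J\}$, a new group of $n_j$ users follow their policies $\pi$ and form a histogram for step $h$. The histogram is published.
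\item \emph{Reprice.} Let $\lambda_r^+=1$ for closed rows and $\lambda_r^+=\lambda_r/2$ for open rows. Let $\tau_r$ solve $\Delta_{n_j}(\tau_r)/\tau_r=\theta\lambda_r^+/(4\Lambda)$. Let $\cG_j$ be the set of rows with $Y_r(1)\ge2\tau_r$ in this round's histograms with label $0$. Each row in $\cG_j$ becomes open, with price $\lambda_r^+$ and source round $j$.
\end{enumerate}
Since $K\le n_J<2K$, the $J$ rounds cover all users.

\begin{theorem}[Regret of Private Soft Elimination]\label{thm:up}
The central version is an $\epsilon$-billboard and the local version is $\epsilon$-LDP. For every MDP and every population $\mathcal D$, which need not be known, their regrets are respectively
\[
\wt O\big(H^8\sqrt{SAT}+H^{11}S^{3/2}A/\epsilon\big)\qquad\text{and}\qquad \wt O\big(H^8S^{3/2}A\sqrt T/\epsilon\big).
\]
\end{theorem}

\textit{Proof sketch.} The function $\wh U$ is a smoothed maximum, over active policies, of the total price along a trajectory. It bounds the regret of every policy that survives elimination. The $p$-norm spreads a user over all nearly maximal ways of collecting price. In each round, therefore, either this potential falls by a factor $1-\Omega(\theta)$, or it is carried mostly by rows too rare to be repriced. Such rows have a small total contribution.

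Combining Theorems~\ref{thm:jdp}, \ref{thm:ldp} and \ref{thm:up} gives the following.

\begin{corollary}[Minimax regret]
Fix $H\ge3$ and assume \eqref{eq:size}. Up to logarithms, the minimax regret with stochastic users is
\[
\sqrt{SAK}+\frac{S^{3/2}A}\epsilon\quad\text{under $\epsilon$-JDP, if }K\ge\frac{S^2A}\epsilon,\qquad\quad
\frac{S^{3/2}A\sqrt K}\epsilon\quad\text{under $\epsilon$-LDP, if }K\ge\frac{(SAH)^4}{\epsilon^2}.
\]
\end{corollary}

\begin{remark}[Adaptive vs.\ stochastic]
Take $H=\lceil3\log_2S\rceil$ and $K=\lceil S^2A/\epsilon\rceil$, and assume \eqref{eq:size}. Adaptive users force regret $\Omega(T)$ on every billboard agent, while one billboard agent has regret $\wt O(T/\sqrt S)$ on stochastic users. The factor $\sqrt S$ between the two halves of Table~\ref{tab} is therefore real.
\end{remark}

\begin{remark}[Shared unknown costs]
The model of \citet{cz} with a fixed initial state is a special case with $2S$ states and $H+1$ steps. Append to the next state a bit whose mean is the realized cost, and charge that bit one step later. Theorem~\ref{thm:up} thus lowers $S^2$ to $S^{3/2}$ in their model too, with larger powers of $H$.
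\end{remark}

\section{Conclusions}

When each user plans for her own cost, the factor $S^2A$ of Chowdhury and Zhou is optimal for billboard agents facing adaptive users. For stochastic users the correct factor is $S^{3/2}A$, under both JDP and LDP. The powers of $H$ remain open, and we have not tried to optimize those in Theorem~\ref{thm:up}. We also leave open the JDP rate for $K<S^2A/\epsilon$, and whether adaptive users can force $S^2$ on LDP agents or on JDP agents that publish nothing.

\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proofs for Section~\ref{sec:ad}}

\begin{proof}[Proof of Proposition~\ref{prop:ucb}]
Consider an episode in which the counts are accurate and $\|\wt P_r-P_r\|_1\le\beta_r$ for all $r$. This event is determined before the episode starts. For any cost $c$, the bound $0\le\wt V\le H$ gives
\[
c(r)+P_r\wt V_{h+1}-2H\beta_r\le c(r)+\wt P_r\wt V_{h+1}-H\beta_r\le c(r)+P_r\wt V_{h+1}.
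\]
By backward induction, the right inequality gives $\wt Q\le Q^*$ and shows that clipping at $H$ has no effect. For the greedy policy $\pi$, the left inequality then gives
\[
V_1^\pi(s_1)-V_1^*(s_1)\le V_1^\pi(s_1)-\wt V_1(s_1)\le2H\,\E_\pi\sum_h\beta_{(h,s_h,a_h)}.
\]
We have $\wt n_r\ge N^k(r)\vee1$. Summed over all visited rows in all episodes, $(N^k(r)\vee1)^{-1/2}$ is at most $3\sqrt{SAHT}$ and $(N^k(r)\vee1)^{-1}$ is at most $SAH(2+\ln K)$. Substituting the definition of $\beta_r$ gives the bound. Episodes in which the event fails add $O(\delta T)=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
Use steered entry. Let $\nu$ be uniform on the first $d$ indices and ignore the other coordinates. Choose disjoint sets $\cW_r\subset\cW$, one for each exit, of a common size at least $e^{d/20}$. Draw $w_r$ uniformly from $\cW_r$, independently over $r$.

\textbf{The users.} Suppose users $1,\dots,k-1$ have been defined. Let $\varphi_r$ be the resulting posterior law of $w_r$ given $m_{1:k}$, which is a fixed function of the messages. User $k$ picks an exit $r$ uniformly and sets $t=3/4$. With probability $1/2$ she sets $v=w_r$. Otherwise she draws $v$ from $\varphi_r$, independently of $w$ given the messages. For every $w$ this defines adaptive users.

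\textbf{Loss in episode $k$.} Exit $r$ has score $1$ if $v=w_r$ and at most $1/2$ otherwise. All other exits have score at most $1/2$. The loss is therefore at least $1/4$ if $v=w_r$ and she does not take $r$, and also if $v\ne w_r$ and she takes $r$.

Condition on $m_{1:k}$ and $r$, and let $f(v)$ be the probability that a user with cost $(v,3/4)$ takes $r$. It does not depend on $w$, since no unknown transition precedes an exit. Her conditional expected loss is at least
\begin{equation}\label{eq:coll}
\frac18\sum_v\varphi_r(v)\Big[1-f(v)+f(v)\big(1-\varphi_r(v)\big)\Big]\ge\frac18\Big(1-\sum_v\varphi_r(v)^2\Big).
\end{equation}

\textbf{Information in the messages.} Let $\mathcal M_u$ be the law of $m_{1:k}$ on a fixed sequence $u=u_{1:k-1}$ of records. Here records range over a finite set. For any fixed sequence $u^0$, group privacy gives $\mathcal M_u\le e^{\epsilon k}\mathcal M_{u^0}$. Given $w$, the law of the messages is
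\[
\sum_u\Big(\prod_{j<k}\Pr(u_j\mid w,m_{1:j})\Big)\mathcal M_u(dm).
\]
For each $m$, the products sum to one over $u$. Hence this law is at most $e^{\epsilon k}\mathcal M_{u^0}$, and the mutual information satisfies $I(w;m_{1:k})\le\epsilon k$. Since the $w_r$ are independent, $\sum_rI(w_r;m_{1:k})\le\epsilon k$.

The quantity $\E\sum_v\varphi_r(v)^2$ is the probability that a posterior sample equals $w_r$. By Fano's inequality, its average over $r$ is at most $(20/d)(\epsilon k/R+\ln2)$. This is at most $1/2$ when $k\le Rd/(80\epsilon)$ and $d$ is large. By \eqref{eq:coll}, each such episode has regret at least $B/32$ on average over $w$. Since $Rd=\Theta(S^2AH)$, some $w$ satisfies the claimed bound.
\end{proof}

\section{Proofs for Section~\ref{sec:iid}}

\textbf{The instances.} Use random entry. Fix a power of two $D\le d$ and $\alpha\in(0,1/6]$. Let $\nu$ give mass $1/(2d)$ to each of the first $d$ indices and mass $1/(2D)$ to each of the next $D$. Assign distinct known \emph{signatures} $\zeta_{h,a}\in\cW$ to the pairs (exit step, exit action). For an exit $r=(h,s,a)$ put
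\[
w_r=(\zeta_{h,a},\,\alpha z_r),
\]
where the $z_r\in\{\pm1\}^D$ are independent and uniform.

Let $\chi_1,\dots,\chi_D$ be the rows of a Hadamard matrix. User $k$ draws a pair $(h,a)$ and an index $j_k\in[D]$ uniformly, and uses $v=(\zeta_{h,a},\chi_{j_k})$ and $t=1/2$. Together with her gate, $(h,a)$ determines her \emph{target} exit $r_k$. The \emph{types} $(r_k,j_k)$ are i.i.d.\ and uniform on $RD$ values, independently of $z$.

Put $\sigma_k=1$ if she takes her target and $\sigma_k=-1$ otherwise. Say that she \emph{strays} if she takes another exit. Let $N_{\rm str}$ be the expected number of users who stray, and let $\Gamma_k=\E[\sigma_k\ip{z_{r_k}}{\chi_{j_k}}]$. Expectations and regret now include the average over $z$. A lower bound on this average holds for some fixed $z$.

\begin{lemma}\label{lem:red}
We have $\cR(T)\ge BN_{\rm str}/12$. If $K'\le K$ and $\frac1{K'}\sum_{k\le K'}\Gamma_k\le\sqrt D/2$, then $\cR(T)\ge B\alpha K'/(128\sqrt D)$.
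\end{lemma}

\begin{proof}
Let $G=\frac\alpha{2D}\ip{z_{r_k}}{\chi_{j_k}}$. The target has score $\frac12+G$ and staying has score $\frac12$. Every other exit at her gate has a different signature, so its score is at most $\frac14+\frac\alpha2\le\frac13$. Her loss is thus at least
\[
\tfrac12(|G|-\sigma_kG)+\tfrac16\mathbb I\{\text{she strays}\},
\]
and both terms are nonnegative. A sum $Z$ of $D$ random signs has $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{D/3}$. Sum over $k$, multiply by $B/2$, and use $1/\sqrt3-1/2\ge1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jdp}]
Consider only the first $K'$ users and fix a set $\cK\subset[K']$ of size $M$. Condition on all types. Then $\sigma_\cK=(\sigma_k)_{k\in\cK}$ is a function of the actions of the users in $\cK$. We compare three laws of $\sigma_\cK$:
\begin{itemize}
\item $\mathbb P_z$, when all tables are drawn with parameter $z$;
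\item $\mathbb P'_z$, when the tables of the users in $\cK$ are drawn with $z$ replaced by $0$;
\item $\mathbb Q$, when all tables are drawn with $z$ replaced by $0$.
\end{itemize}
A user exits at most once, and the divergence between her two outcome laws is at most $\alpha^2/2$. The chain rule and data processing give $\KL(\mathbb P_z\|\mathbb P'_z)\le M\alpha^2/2$. Next, replace the tables of the users outside $\cK$ one at a time. JDP applies to each replacement, so $\mathbb P'_z\le e^{\epsilon(K'-M)}\mathbb Q$. Consequently
\[
\KL(\mathbb P_z\|\mathbb Q)=\KL(\mathbb P_z\|\mathbb P'_z)+\E_{\mathbb P_z}\ln\frac{\mathbb P'_z}{\mathbb Q}\le\kappa:=\frac{M\alpha^2}2+\epsilon(K'-M).
\]

Put $W=\sum_{k\in\cK}\sigma_k\,e_{r_k}\otimes\chi_{j_k}\in\mathbb R^{RD}$, where $e_r$ is a coordinate vector. The vectors $e_r\otimes\chi_j$ are orthogonal with squared norm $D$. So $\|W\|^2\le DC$, where $C$ counts the ordered pairs in $\cK^2$ with equal types. Compare the joint law of $(z,\sigma_\cK)$ with the product of the prior and $\mathbb Q$. The Donsker--Varadhan inequality and Hoeffding's lemma give, for all $x>0$,
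\[
x\,\E\ip zW\le\kappa+x^2DC/2.
\]
Hence $\E\ip zW\le\sqrt{2\kappa DC}$. Now average over the types, using $\E C\le M+M^2/(RD)$, and over all sets $\cK$ of size $M$:
\begin{equation}\label{eq:gam}
\frac1{K'}\sum_{k\le K'}\Gamma_k\le\frac1M\sqrt{2\kappa D\Big(M+\frac{M^2}{RD}\Big)}.
\end{equation}

First take $\alpha=1/6$, $K'=\min\{K,\lceil RD/(32\epsilon)\rceil\}$ and $M=\min\{K',RD\}$. Then $\kappa\le M/72+M/32\le M/16$, so \eqref{eq:gam} is at most $\sqrt D/2$. Lemma~\ref{lem:red} gives $\cR(T)\ge c_0H\min\{K,RD/\epsilon\}/\sqrt D$. Let $D$ be the largest power of two not exceeding $\min\{d,\max\{1,\epsilon K/R\}\}$. This yields
\[
\cR(T)\ge c_0H\min\big\{K,\;\sqrt{RK/\epsilon},\;R\sqrt d/\epsilon\big\}.
\]
In particular the theorem holds for $K\le R$.

For $K\ge R$, take also $D=1$, $M=K'=K$ and $\alpha=\sqrt{R/K}/6$. Then $\kappa=R/72$, so \eqref{eq:gam} is at most $1/2$ and $\cR(T)\ge c_0H\sqrt{RK}$. The larger of the two bounds proves the theorem.
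\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
Take $D=d$ and $\alpha=Rd/(12\epsilon\sqrt K)$. Since $K\ge R^4/\epsilon^2$ and $d\le R$, we have $\alpha\le1/6$. It suffices to show $\cR(T)\ge c_0BR\sqrt{dK}/\epsilon$. If $N_{\rm str}>Kd/R$, this follows from Lemma~\ref{lem:red} and $K\ge R^4/\epsilon^2$. So assume $N_{\rm str}\le Kd/R$.

Let $\mathcal H_k$ consist of the agent's coins and the reports before episode $k$. Given $\mathcal H_k$, the type of user $k$ and her choice of exit are independent of $z$. Let $p_{k,r}$ be the conditional probability that she takes exit $r$, and $p'_{k,r}$ the conditional probability that she strays to it. Then $p_{k,r}\le1/R+p'_{k,r}$. Also $p'_{k,r}\le1/d$, because her gate is uniform. Hence
\begin{equation}\label{eq:p2}
\sum_k\E\sum_rp_{k,r}^2\le\frac{2K}R+\frac{2N_{\rm str}}d\le\frac{4K}R.
\end{equation}

Given $\mathcal H_k$, flipping the sign $z_{r,i}$ changes the law of her cost and trajectory by $p_{k,r}\alpha/(2d)$ in total variation. Theorem 1 of \citet{djw} states that an $\epsilon$-LDP channel maps two input laws at total variation distance $x$ to output laws whose divergence is at most $4(e^\epsilon-1)^2x^2$. This is at most $16\epsilon^2x^2$.

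Let $\kappa_{r,i}$ be the divergence between the laws of $\mathcal H_{K+1}$ under $z$ and under $z$ with this sign flipped, averaged over $z$. By the chain rule and \eqref{eq:p2},
\[
\frac1{Rd}\sum_{r,i}\kappa_{r,i}\le\frac{4\epsilon^2\alpha^2}{Rd^2}\cdot\frac{4K}R=\frac19 .
\]

Fix $k$ and let $\bar z=\E[z\mid\mathcal H_k]$. Then $\E|\bar z_{r,i}|$ is the total variation distance between the laws of $\mathcal H_k$ given $z_{r,i}=1$ and given $z_{r,i}=-1$. By convexity and Pinsker's inequality, $\E\bar z_{r,i}^2\le\E|\bar z_{r,i}|\le\sqrt{\kappa_{r,i}/2}$. The average of $\E\bar z_{r,i}^2$ over $(r,i)$ is therefore at most $1/4$. Conditional independence, Cauchy--Schwarz and Parseval's identity give
\[
\Gamma_k=\E\big[\sigma_k\ip{\bar z_{r_k}}{\chi_{j_k}}\big]\le\Big(\frac1R\sum_r\E\|\bar z_r\|^2\Big)^{1/2}\le\frac{\sqrt d}2.
\]
Lemma~\ref{lem:red} with $K'=K$ finishes the proof.
\end{proof}

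\section{Proofs for Section~\ref{sec:up}}

We analyze a run in which all $J$ rounds are completed, and count only the regret of the first $K$ users. The definitions give $A^{1/p}\le e^{1/H}$, $\theta\le1/(8H)$ and
\begin{equation}\label{eq:Lam}
H-h+1\le\Lambda_h,\qquad e^{1/H}\Lambda_h\le\Lambda,\qquad 1+e^{1/H}\Lambda_{h+1}\le(1-\theta)\Lambda_h.
\end{equation}
In particular $\wh V$ and $\wh U$ always take values in $[0,\Lambda]$.

Let $q_j(r;c)$ be the probability that the round-$j$ policy for cost $c$ visits $r$, and let $\mu_j(r)=\int q_j(r;c)\,\mathcal D(dc)$. Define
\[
\gamma(x)=\frac{112\Lambda^2H\iota}\theta\Big(\sqrt{\frac{SA}x}+\frac{S^{3/2}A\,b_x}x\Big).
\]
In both versions $\gamma(x)$ is decreasing and $x\gamma(x)$ is nondecreasing. Prices in round $j$ always mean prices before the repricing step of that round.

\begin{lemma}[Concentration of private estimates]\label{lem:conc}
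There is an event $\mathcal T$, and for each cost $c$ an event $\mathcal E(c)\subset\mathcal T$ of probability at least $1-1/K$, such that in every round $j$:
\begin{enumerate}
\item[(i)] on $\mathcal T$, $\sum_{r\notin\cG_j}\mu_j(r)\lambda_r\le\gamma(n_j)$;
\item[(ii)] on $\mathcal E(c)$, $|\wh P_rf-P_rf|\le\theta\lambda_r$ for every open row $r=(h,s,a)$ and for $f\in\{\wh V_{h+1},\wh U_{h+1}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{One histogram.} Consider a histogram of size $n$ from round $i$, given the planner of that round. Let $\mu=\mu_i(r)$ and fix a function $f$ with values in $[0,1]$. We claim that
\begin{equation}\label{eq:one}
|Y_r(f)-\mu P_rf|\le\Delta_n(\mu)
\end{equation}
with probability at least $1-4e^{-\iota}$.

The users' contributions are i.i.d.\ in $[0,1]$, with mean $\mu P_rf$ and variance at most $\mu$. By Bernstein's inequality their average deviates by at most $\sqrt{2\mu\iota/n}+2\iota/(3n)$, except with probability $2e^{-\iota}$. The noise in $nY_r(f)$ is a sum $Z$ of $m\in\{S,nS\}$ independent Laplace variables of scale at most $2/\epsilon$. For $x=\epsilon/(2\sqrt{2m})$ we have $\E e^{\pm xZ}\le(1-\frac1{2m})^{-m}\le e$. So $|Z|\le(\iota+1)/x\le6\iota\sqrt S\,b_n$, except with probability $2e^{-\iota}$. This proves \eqref{eq:one}.

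\textbf{Independence.} Fix $c$, $j$ and $h$. Condition on the histograms from rounds before $j$ that have label less than $j$, and on those that have label $j$ and step greater than $h$. This fixes all earlier planners, the current prices and source rounds, and the functions $\wh V_{h+1}$ and $\wh U_{h+1}$ of round $j$. No earlier planner uses label $j$, and the users are i.i.d. So each step-$h$ histogram with label $j$ retains the law considered above, and \eqref{eq:one} applies to it with $f\in\{1,\wh V_{h+1}/\Lambda,\wh U_{h+1}/\Lambda\}$.

Let $\mathcal T$ be the event that \eqref{eq:one} holds with $f=1$ in all repricing tests. Let $\mathcal E(c)$ require in addition these three instances of \eqref{eq:one} for every round and open row. There are at most $4JSAH$ requirements, so $\mathcal E(c)$ fails with probability at most $1/K$.

\textbf{Consequences.} Work on $\mathcal T$ and consider a test with $\mu=\mu_j(r)$ and $n=n_j$. The function $\Delta_n(\mu)$ increases in $\mu$, the ratio $\Delta_n(\mu)/\mu$ decreases, and $\Delta_n(\tau_r)\le\tau_r/4$. Hence $r\in\cG_j$ implies $\mu\ge\tau_r$, and $r\notin\cG_j$ implies $\mu<4\tau_r$.

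In the second case $\mu\,\Delta_n(\tau_r)/(4\tau_r)\le\Delta_n(\mu)$, that is, $\mu\lambda_r^+\le16\Lambda\Delta_n(\mu)/\theta$. Since $\lambda_r\le\Lambda\lambda_r^+$ and $\sum_r\sqrt{\mu_j(r)}\le H\sqrt{SA}$, summing over rows proves (i).

An open row passed the test in its source round. The values $\mu$ and $n$ of that round therefore satisfy $\Delta_n(\mu)/\mu\le\theta\lambda_r/(4\Lambda)$. On $\mathcal E(c)$ we get $Y_r(1)\ge\mu/2$ and $|Y_r(f)-Y_r(1)P_rf|\le2\Lambda\Delta_n(\mu)$ for the two functions in (ii). Dividing proves (ii).
\end{proof}

For a cost $c$ and a round $j$, define exact versions of $\wh X$ and $\wh U$ by $U_{H+1}=0$ and
\[
X(r)=\lambda_r+\mathbb I\{r\text{ open}\}\,P_rU_{h+1},\qquad U_h(s)=\Big(\sum_{a\in\cA_h^j(s)}X(h,s,a)^p\Big)^{1/p}.
\]
Put $F_j(c)=U_1(s_1)$. Backward induction with \eqref{eq:Lam} gives $X(r)\le\Lambda_h$ and $U_h\le e^{1/H}\Lambda_h\le\Lambda$. It follows that $X(r)\ge P_rU_{h+1}$ for closed rows as well as open ones.

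On $\mathcal E(c)$, Lemma~\ref{lem:conc}(ii) and backward induction give
\begin{equation}\label{eq:mult}
(1-\theta)X\le\wh X\le(1+\theta)X,\qquad(1-\theta)U\le\wh U\le(1+\theta)U.
\end{equation}
Clipping does not increase the error here, since $\lambda_r+P_r\wh U_{h+1}\in[\lambda_r,\Lambda_h]$ for open rows.

\begin{lemma}[Elimination]\label{lem:elim}
On $\mathcal E(c)$, every policy $\pi$ supported on the sets $\cA_h^{j+1}(s)$ satisfies $V_1^\pi(s_1)-V_1^*(s_1)\le7HF_j(c)$.
\end{lemma}

\begin{proof}
We show by induction on $j$ that optimal actions stay active. Suppose they are active in round $j$. We claim that $|\wh Q-Q^*|\le X$ and $|\wh V-V^*|\le U$, by backward induction on $h$. For closed rows the first bound follows from \eqref{eq:Lam}. For open rows, the error is at most $\theta\lambda_r+P_r|\wh V_{h+1}-V_{h+1}^*|\le X(r)$. Taking minima over the active actions gives the second bound.

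By \eqref{eq:mult}, an optimal action has $\wh Q\le V^*+U\le\wh V+2U\le\wh V+4\wh U$, so it is kept. Every kept action has $Q^*-V^*\le2U+4\wh U\le7U$. The performance difference identity now gives $V_1^\pi(s_1)-V_1^*(s_1)\le7\sum_h\E_\pi U_h(s_h)$. For every active action, $U_h(s)\ge X(r)\ge P_rU_{h+1}$. Hence $\E_\pi U_h(s_h)\le U_1(s_1)$ for every $h$.
\end{proof}

\begin{lemma}[Progress]\label{lem:prog}
On $\mathcal E(c)$,
\[
(1+\theta)F_{j+1}(c)\le F_j(c)+e^2\theta\sum_{r\notin\cG_j}q_j(r;c)\lambda_r .
\]
\end{lemma}

\begin{proof}
Let $\lambda'_r=(1-\theta)\lambda_r$ for $r\in\cG_j$, and $\lambda'_r=\lambda_r$ otherwise. Define $X'$ and $U'$ as $X$ and $U$ were defined, with the open rows and active sets of round $j$ but with prices $\lambda'$. Then $(1-\theta)X\le X'\le X$.

The exact values of round $j+1$ are at most $X'$ and $U'$, by backward induction. Indeed, active sets shrink, repriced open rows have their prices halved, and a newly opened row has value at most $1+e^{1/H}\Lambda_{h+1}\le(1-\theta)\Lambda_h$. Hence $F_{j+1}(c)\le U'_1(s_1)$.

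Put $g_h(a|s)=(X'(h,s,a)/U'_h(s))^{p-1}$ for active $a$, and $g_h(a|s)=0$ otherwise. Then $\sum_ag_h(a|s)X'(h,s,a)=U'_h(s)$. The vector $g_h(\cdot|s)$ has unit $\frac p{p-1}$-norm, so H\"older's inequality gives $\sum_ag_h(a|s)X(h,s,a)\le U_h(s)$. Define $q^g(1,s,a)=\mathbb I\{s=s_1\}g_1(a|s)$ and
\[
q^g(h+1,s',a')=g_{h+1}(a'|s')\sum_{r\text{ open at step }h}q^g(r)P_r(s').
\]
Unrolling the two recursions gives $U'_1(s_1)=\ip{q^g}{\lambda'}$ and $\ip{q^g}\lambda\le F_j(c)$.

We next compare $g$ with the policy $\pi$ that is played. H\"older's inequality gives $\sum_aX'(h,s,a)^{p-1}\le A^{1/p}U'_h(s)^{p-1}$, where the sum is over active actions. By \eqref{eq:mult}, the ratio $X'/\wh X$ lies between $\frac{1-\theta}{1+\theta}$ and $\frac1{1-\theta}$. Therefore
\[
g_h(a|s)\le e^{1/H}\Big(\frac{1+\theta}{(1-\theta)^2}\Big)^{p-1}\pi_h(a|s)\le e^{1/H+4\theta p}\,\pi_h(a|s)=e^{2/H}\pi_h(a|s).
\]
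So $q^g(r)\le e^2q_j(r;c)$ for all rows. Finally, $(1+\theta)\lambda'_r\le\lambda_r+\theta\lambda_r\mathbb I\{r\notin\cG_j\}$. Multiply this by $q^g(r)$ and sum over $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
\textbf{Privacy.} Fix the records and the users' coins. Given the earlier histograms, replacing one record moves one histogram by at most $2$ in $\ell_1$. The joint density of the central histograms is a product of conditional Laplace densities. Only one factor changes, and by a ratio of at most $e^\epsilon$. In the local version the same bound applies to each report.

\textbf{The potential.} Let $f_j=\int\E F_j(c)\,\mathcal D(dc)$. Apply Lemma~\ref{lem:prog} on $\mathcal E(c)$ and the bound $F_{j+1}(c)\le\Lambda$ off it. Integrate over $c$, using $\mathcal E(c)\subset\mathcal T$ and Lemma~\ref{lem:conc}(i):
\[
(1+\theta)f_{j+1}\le f_j+e^2\theta\gamma(n_j)+2\Lambda/K\le f_j+9\theta\gamma(n_j).
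\]
The last step uses $n_j<2K$. Put $x_j=2^{(j-1)/L}$, so that $x_j/2<n_j\le x_j$ and $\gamma(n_j)\le2\gamma(x_j)$. We claim that $f_j\le36\gamma(x_j)$. This holds for $j=1$ because $f_1\le\Lambda$. If it holds for $j$, then
\[
f_{j+1}\le36\,\frac{1+\theta/2}{1+\theta}\,\gamma(x_j)\le36\,(1-\theta/4)\,\gamma(x_j)\le36\cdot2^{-1/L}\gamma(x_j)\le36\gamma(x_{j+1}).
\]

\textbf{Regret.} A user's cost is independent of the histograms that define her planner. By Lemma~\ref{lem:elim}, a user in round $j\ge2$ has expected regret at most $7Hf_{j-1}+H/K=O(H\gamma(n_j))$. The bound $O(H\gamma(n_j))$ is trivial for $j=1$.

Let $K_j\le(J+1)Hn_j$ be the number of the first $K$ users who fall in round $j$. Since $J=\wt O(H^2)$,
\[
\sum_j\frac{K_j}{\sqrt{n_j}}\le\sqrt{(J+1)HJK}=\wt O(H^2\sqrt T),\qquad \sum_j\frac{K_j}{n_j}\le J(J+1)H=\wt O(H^5).
\]
Also
\[
H\gamma(n)=\wt O(H^6)\Big(\sqrt{\frac{SA}n}+\frac{S^{3/2}A\,b_n}n\Big).
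\]
Substituting $b_n=1/\epsilon$ and $b_n=\sqrt n/\epsilon$ in $\sum_jK_jH\gamma(n_j)$ gives the two bounds.
\end{proof}

\end{document}
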